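# A Short Proof of the Consistency and Fairness Guarantees for Unit-Consistent Tensor Completion

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main result of Nguyen and Uhlmann on positive tensor completion. For tensors of any dimension $d$ and subtensors of any dimension $1\le k<d$, a canonical scaling exists, and under full support it yields a unique, unit-consistent completion. The completion is fair to users and, for $k=d-1$, preserves consensus orderings. Earlier proofs rely on a characterization theorem for a constrained optimization problem, followed by a count of hypercube vertices in several cases. Here existence takes one orthogonal projection, and uniqueness takes two inner products. The same argument allows a weaker support assumption.

**Additional Key Words and Phrases:** Recommender system, tensor completion, unit consistency, canonical scaling, consensus ordering, fairness

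## 1 INTRODUCTION

The known entries of a tensor say nothing about its absent entries until some principle links the two. Nguyen and Uhlmann [7], extending Uhlmann's proposal for matrices [10], take that principle to be **unit consistency (UC)**: a change of units in the data should produce the same change of units in the answer. They scale the tensor so that the known entries of each $k$-dimensional subtensor have product 1, put 1 in each absent position, and undo the scaling.

Their main result is that this procedure is well defined and has the intended properties. The scaling exists and the scaled tensor is unique [7, Theorems 3.4 and C.1, Section C.1]. Under a condition called full support, the completion is unique [7, Theorems 3.6 and D.1] and unit-consistent [7, Theorems 3.7 and E.1]. For $k=d-1$ it preserves consensus orderings and is fair [7, Theorems 3.9 and 4.5]. We prove all of these statements.

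The published proof obtains the scaled tensor from [5], which reduces the problem to the optimization theory of Rothblum and Zenios [8]. It then compares two scalings by counting how often each scale factor occurs on the even and odd vertices of a hypercube. The other treatments that we know [4, 6] follow the same route.

We make two simplifications. The first is to replace the individual scale factors, which are not unique, by a single tensor that records their combined effect. In logarithms these tensors form a linear space $L$, and the scaling conditions express orthogonality to $L$. The second is to test against an outer product of vectors that each sum to zero. Such a product is orthogonal to $L$ for every $d$ and $k$, so there is nothing to count.

The tools are classical. Filling the missing cells of a table from an additive least-squares fit goes back to Allan and Wishart [1] and Yates [11], and least squares also underlies [5, 8]. The outer product is the interaction contrast of factorial experiments [12]. Taking logarithms is standard in rank-one completion [2, 9]. Our contribution is the short proof assembled from them.

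Section 2 gives a small example. Section 3 contains the definitions and the proof, and Section 4 draws the consequences for recommender systems. Section 5 compares the proof with its predecessors and explains its scope. The appendices, which the proof does not use, treat the iterative algorithm and the weaker support assumption.

## 2 RECOMMENDER SYSTEMS

In a **recommender system (RS)**, the entry $A(i,j)$ is the rating that user $i$ gives to product $j$. Suppose Bob rates two films 2 and 4, while Alice rates the first film 3 and has not seen the second. The UC method treats Alice's ratings as Bob's ratings in a different unit, and predicts 6.

The scale factors behind this prediction are not determined, since we could double those of both users and halve those of both films. Their products are determined. In logarithms these products have the form $f(i,j)=u_i+v_j$, and the values of such a function at three corners of a rectangle fix its value at the fourth. The general proof has the same two stages. The data determine $f$ at the known entries, and the form of $f$ determines it elsewhere.

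## 3 UC COMPLETION FRAMEWORK

### 3.1 Definitions

We use the following notation.

1. $[m]=\{1,\dots,m\}$, and $I=[n_1]\times\cdots\times[n_d]$ is the set of positions. The integer $k$ satisfies $1\le k<d$.
2. The tensor $A$ has positive known entries at the positions in $\sigma\subseteq I$. Its other entries are absent.
3. The real tensor $a$ equals $\log A$ on $\sigma$ and 0 elsewhere.
4. For real tensors $g,h$ on $I$, we put $\langle g,h\rangle=\sum_{\alpha\in I}g(\alpha)h(\alpha)$.
5. $Ph$ is the tensor that agrees with $h$ on $\sigma$ and is 0 elsewhere.

*Definition 3.1 (Subtensors).* A $k$-dimensional *subtensor* is a set $B\subseteq I$ obtained by fixing $d-k$ coordinates and letting the other $k$ vary freely. A *line* is a 1-dimensional subtensor. Throughout, $B$ ranges over the $k$-dimensional subtensors, and $L$ is the linear span of their indicator tensors $\mathbf 1_B$.

Thus $h\perp L$ means exactly that $h$ sums to zero over every $B$.

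*Definition 3.2 (Scaling).* A *scaling* is a family $S=(S_B)$ of positive numbers. It acts on the known entries of a tensor by

$$
(S*A)(\alpha)=A(\alpha)\prod_{B\ni\alpha}S_B=A(\alpha)\,e^{-f_S(\alpha)},
\qquad\text{where}\quad f_S=-\sum_B(\log S_B)\,\mathbf 1_B. \tag{1}
$$

As $S$ ranges over all scalings, $f_S$ ranges over all of $L$.

### 3.2 Tensor Completion Algorithm

The construction of [7] is as follows.

**Canonical Scaling Problem (CSP):** Find a scaling $S$ for which the known entries of $A''=S*A$ have product 1 in every $B$. An empty product counts as 1.

---
**ALGORITHM 1:** Tensor completion algorithm, $\mathrm{TCA}(A,k)$

- **Step 1:** Take any solution $S$ of the CSP.
- **Step 2:** Return the tensor $A'$ with $A'(\alpha)=A(\alpha)$ for $\alpha\in\sigma$, and $A'(\alpha)=\prod_{B\ni\alpha}S_B^{-1}$ otherwise.

---

Taking logarithms, $S$ solves the CSP if and only if $f=f_S$ satisfies

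$$
P(a-f)\perp L. \tag{2}
$$

We call any $f\in L$ satisfying (2) a *fit* of $A$. In terms of the fit, $A''=e^{a-f}$ on $\sigma$ and $A'=e^{f}$ outside $\sigma$.

**THEOREM 3.3 (EXISTENCE AND UNIQUENESS OF $A''$).** *For every $A$, the CSP has a solution, and all solutions give the same $A''$. If $S$ is a solution and the scaling $T$ satisfies $\prod_{B\ni\alpha}T_B=1$ for all $\alpha\in\sigma$, then $(S_BT_B)$ is a solution too.*

**PROOF.** Choose $f\in L$ so that $Pf$ is the orthogonal projection of $a$ onto the subspace $PL$. For all $h\in L$ we have $\langle P(a-f),h\rangle=\langle a-Pf,Ph\rangle=0$, so $f$ is a fit.

Let $g$ be the difference of two fits. Then $g\in L$, and $Pg\perp L$ by (2). Hence

$$
0=\langle g,Pg\rangle=\sum_{\alpha\in\sigma}g(\alpha)^2. \tag{3}
$$

All fits therefore agree on $\sigma$, and they give the same $A''$. The last assertion holds because $T$ does not change $S*A$. □

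### 3.3 Uniqueness and Full Support

*Definition 3.4 (Full Support).* The tensor $A$ is *fully supported* if for each absent position $\alpha$ there is a position $\beta$, differing from $\alpha$ in every coordinate, such that all vertices of the hypercube $\{\alpha_1,\beta_1\}\times\cdots\times\{\alpha_d,\beta_d\}$ other than $\alpha$ are known.

This is Definition 3.5 of [7] with $\beta=\alpha+s$. No $s_j$ can vanish in that definition, because moving $\alpha$ by $s_j$ in coordinate $j$ must give a known position.

**THEOREM 3.5 (UNIQUENESS).** *If $A$ is fully supported, it has exactly one fit. Hence $\mathrm{TCA}(A,k)$ does not depend on the solution chosen in Step 1.*

**PROOF.** Let $g\in L$ be the difference of two fits, so that $g=0$ on $\sigma$ by (3). Given an absent position $\alpha$, take $\beta$ from Definition 3.4 and form the outer product

$$
c=(\mathbf e_{\alpha_1}-\mathbf e_{\beta_1})\otimes\cdots\otimes(\mathbf e_{\alpha_d}-\mathbf e_{\beta_d}), \tag{4}
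$$

where the $\mathbf e_i$ are standard basis vectors. Each factor sums to zero, so $c$ sums to zero along every line. Each $B$ is a disjoint union of lines, so $c\perp L$. Moreover $c(\alpha)=1$, and all other nonzero entries of $c$ lie in $\sigma$, where $g$ vanishes. Therefore

$$
0=\langle g,c\rangle=g(\alpha). \tag{5}
$$

Thus $g=0$ everywhere. □

### 3.4 Unit Consistency

**THEOREM 3.6 (UNIT CONSISTENCY).** *If $A$ is fully supported, then $\mathrm{TCA}(T*A,k)=T*\mathrm{TCA}(A,k)$ for every scaling $T$.*

**PROOF.** By (1), $T$ multiplies entries by $e^t$, where $t=-f_T\in L$. Condition (2) is unchanged when $t$ is added to both $a$ and $f$. So if $f$ is the fit of $A$, then $f+t$ is a fit of $T*A$, and by Theorem 3.5 it is the only one. The completed entries are thus multiplied by $e^t$, as are the known entries. □

### 3.5 Consensus Ordering Property

In this subsection $k=d-1$. Each $B$ is then a *slice*, obtained by fixing one coordinate, and the members of $L$ have the form $f(\alpha)=f_1(\alpha_1)+\cdots+f_d(\alpha_d)$. We write a position as $(x,p)$, where $p$ is its last coordinate.

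*Definition 3.7 (Consensus Ordering).* A list $\gamma=(\gamma_1,\dots,\gamma_D)$ of indices in $[n_d]$ is a *consensus ordering* if the sets $\{x:(x,\gamma_i)\in\sigma\}$ all equal the same nonempty set $\sigma(\gamma)$, and $A(x,\gamma_1)<\cdots<A(x,\gamma_D)$ for every $x\in\sigma(\gamma)$.

**THEOREM 3.8 (CONSENSUS ORDERING).** *Let $A'$ be any output of $\mathrm{TCA}(A,d-1)$, and let $p$ precede $q$ in a consensus ordering $\gamma$. For every $y\notin\sigma(\gamma)$,*

$$
\frac{A'(y,q)}{A'(y,p)}=\Bigg(\prod_{x\in\sigma(\gamma)}\frac{A(x,q)}{A(x,p)}\Bigg)^{1/|\sigma(\gamma)|}>1. \tag{6}
$$

**PROOF.** Let $f$ be the fit that produces $A'$. The difference $\lambda=f(x,q)-f(x,p)$ does not depend on $x$, and the left side of (6) is $e^\lambda$. By (2), $a-f$ sums to zero over the known entries of slice $p$, and also over those of slice $q$. Subtracting these two equations gives

$$
|\sigma(\gamma)|\,\lambda=\sum_{x\in\sigma(\gamma)}\big(a(x,q)-a(x,p)\big)>0,
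$$

which is (6). □

## 4 UC APPLICATION FOR RECOMMENDER SYSTEMS

### 4.1 Consensus Ordering

The CSP treats all coordinates alike, so any coordinate can play the role of the last one in Definition 3.7. Theorems 3.5 and 3.8 then give the following statement, which contains Corollaries 4.2 and 4.3 of [7].

**COROLLARY 4.1.** *If $A$ is fully supported, the recommendations of $\mathrm{TCA}(A,d-1)$ are unique and preserve every consensus ordering of users, products or attributes.*

### 4.2 Fairness and Robustness

Let the first coordinate index the users.

**THEOREM 4.2 (FAIRNESS).** *Let $A$ be fully supported. If user $u$ multiplies all of her ratings by $\tau>0$, the entries of $\mathrm{TCA}(A,k)$ belonging to other users do not change.*

**PROOF.** The subtensors with first coordinate $u$ and free coordinates $2,\dots,k+1$ partition the slice of user $u$. Put $T_B=\tau$ on these and $T_B=1$ on all others, and apply Theorem 3.6. □

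## 5 CONSIDERATIONS ON THE PROOF AND ITS SCOPE

### 5.1 Comparison with Earlier Proofs

The only outside fact used above is the existence of orthogonal projections in finite dimension: for a subspace $U$ and a vector $a$, some $u\in U$ has $a-u\perp U$. One can take $u=\sum_i\langle a,u_i\rangle u_i$ for an orthonormal basis $(u_i)$ of $U$.

To obtain Theorem 3.3, the earlier proof [5, 7] unfolds the tensor, builds an incidence matrix, passes to a quadratic program through the Kuhn–Tucker conditions, and cites the existence and uniqueness theory of [8]. The minimizer of that program is our residual $P(a-f)$, but none of these steps is needed to produce it.

To obtain Theorem 3.5, the proofs in [4, 7] start from a description of all solutions of the CSP. They remove two vertices from the hypercube, divide the rest by parity, and use binomial sums to count each class inside each subtensor. Subtensors through a removed vertex are treated separately, and the argument also depends on the parity of $d$. The signs of $c$ encode the same parity classes, but its factorization (4) reduces the whole count to $1-1=0$.

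The proofs of Theorems 3.6 and 3.8 are the arguments of [7], shortened by writing them in terms of the fit.

### 5.2 The Meaning of Uniqueness

The uniqueness theorems of [7], like ours, concern the output of TCA. Some informal passages of [7] could be read as saying that no other completion rule is unit-consistent. That stronger statement is false, even if consensus ordering is also required.

For an absent entry $(i,j)$ of a fully supported matrix, consider the numbers $A(i,j')A(i',j)/A(i',j')$, over all pairs $(i',j')$ for which these three entries are known. One rule chooses the smallest number and another chooses the largest. Both are unit-consistent, because the scale factors of row $i'$ and column $j'$ cancel. Both preserve consensus orderings, because two columns in such an ordering use the same pairs $(i',j')$, and each pair gives a smaller number for the earlier column. The same holds for rows. Yet the two rules complete

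$$
\begin{pmatrix} ? & 1 & 1\\ 1&1&2\end{pmatrix}
$$

with $1/2$ and $1$, respectively.

### 5.3 Complexity Considerations

Each position lies in $\binom dk$ subtensors. For fixed $d$, a completed entry therefore costs $O(1)$ operations once $S$ is known, and one sweep of the iteration in Appendix A costs $O(|\sigma|)$. The overall linear bound in [7, Theorem 4.4] suppresses the number of sweeps. We prove geometric convergence for each input, but we do not claim a bound on the number of sweeps that is uniform over all inputs.

## 6 DISCUSSION AND FUTURE WORK

The guarantees of UC completion all come from condition (2). The difference of two fits vanishes at the known entries by (3), and at the absent entries by (5). If the logarithms and exponentials are omitted, the same proof gives the corresponding guarantees for the shift-consistent method of [6].

Formula (6) also measures the strength of a consensus. If every user who rated two films scored the second at least 10% higher, and no user rated only one of them, then every prediction keeps that margin. It would be useful to know how much of the margin survives when the two sets of raters are only approximately equal.

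## APPENDICES

### A CONVERGENCE OF THE CANONICAL SCALING ALGORITHM

In [7], Step 1 of TCA is carried out by the iteration below. We update $s_B$ with the sign used in [4, 5], which is the sign consistent with $A''=S*A$.

---
**ALGORITHM 2:** Canonical scaling algorithm (CSA)

- **Step 1:** Set $r\leftarrow a$, and $s_B\leftarrow0$ for all $B$.
- **Step 2 (one sweep, repeated):** Visit the subtensors $B$ that meet $\sigma$ in a fixed order. For each, let $\rho$ be minus the mean of $r$ on $B\cap\sigma$, and set $r\leftarrow r+\rho\,P\mathbf 1_B$ and $s_B\leftarrow s_B+\rho$.

---

This is an instance of Kaczmarz's method [3], and the standard argument applies.

**THEOREM A.1.** *For every $A$, the scaling $S=(e^{s_B})$ converges geometrically to a solution of the CSP.*

**PROOF.** The identity $r=P(a-f_S)$ holds throughout. Fix a fit $f$, and put $z=r-P(a-f)\in PL$. By (2), $r$ and $z$ have the same mean on $B\cap\sigma$. So $|\rho|\le\|z\|$, and the update projects $z$ orthogonally onto the hyperplane perpendicular to $P\mathbf 1_B$.

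Each update either fixes $z$ or strictly shortens it. If all updates in a sweep fix $z$, then $z\perp PL$ and so $z=0$. A sweep is therefore a linear map of $PL$ that shortens every nonzero vector. By compactness of the unit sphere, its norm is some $\theta<1$.

After $m$ sweeps, $\|z\|$ and the increments $\rho$ are $O(\theta^m)$. Hence each $s_B$ converges geometrically, and the limiting scaling satisfies $P(a-f_S)=P(a-f)\perp L$. □

### B UNIQUENESS UNDER WEAKER SUPPORT

**THEOREM B.1.** *Theorems 3.5, 3.6 and 4.2 remain true if, in Definition 3.4, $\beta$ is only required to differ from $\alpha$ in at least $d-k+1$ coordinates.*

**PROOF.** In (4), use the factor $\mathbf e_{\alpha_j}$ whenever $\beta_j=\alpha_j$. This affects at most $k-1$ coordinates, so each $B$ has a free coordinate whose factor still sums to zero. Splitting $B$ into lines in that direction gives $c\perp L$. The rest of each proof is unchanged. □

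For $k=d-1$, each absent entry then needs only three known entries forming a rectangle with it, in place of $2^d-1$. The rectangle rule in this case is familiar from rank-one completion [2].
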